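\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\dm}{d_{\min}}
\newcommand{\Ecal}{\mathcal{E}}

\title{Data-Driven Regret Balancing Without the Balancing Lemma}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the regret guarantees that Pacchiano, Dann and Gentile proved for
their model selection algorithms D$^3$RB and ED$^2$RB. Their analysis treats
the two algorithms in turn and rests on an invariant: the potentials of all
base learners stay within a constant factor of one another. We prove both
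guarantees with one short argument that does not use this invariant. It
combines an identity for the error of the regret estimate with one application
of the selection rule per base learner. The same argument shows that ED$^2$RB
keeps its guarantee when its clipping step is deleted, although the invariant
is then false.
\end{abstract}

\section{INTRODUCTION}

In online model selection, a meta-learner divides its rounds among $M$ base
learners and tries to do almost as well as the best of them. General purpose
solutions include Corral \citep{agarwal2017} and regret balancing
\citep{abbasi2020,pacchiano2020,cutkosky2021}. The early balancing algorithms
take regret bounds for the base learners as input. \citet{source} removed this
requirement. Their algorithms D$^3$RB and ED$^2$RB have regret
$\tilde O(dM\sqrt T+d^2\sqrt{MT})$, where $d$ measures the regret that the best
base learner actually incurs during the run.

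Both algorithms keep a potential for each base learner and play a learner whose
potential is smallest. The original proof first limits how fast potentials can
grow, and deduces by induction that they remain balanced. It then converts
balance into a regret bound, once for each algorithm. In all it uses ten lemmas
and a corollary.

In this work, we show that balance can be left out. We compare potentials
\emph{before} they are updated, when the comparison is just the selection rule.
Under either update, a play of learner $i$ in round $t$ at least doubles its
potential $\phi^i_t$ unless
\[
 \text{estimated regret of } i \;<\; 2\phi^i_t\;\le\;2\phi^j_t
 \qquad\text{for every learner } j .
\]
This inequality bounds the estimate. It also shows that $j$ has been played
often enough for the estimate to be accurate. These are the two facts that a
regret bound needs, so each algorithm is left with only a few lines of
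verification. The only outside results we use are Hoeffding's lemma and Ville's
inequality.

\section{SETUP AND NOTATION}

We work in the model of \citet{source}. In round $t$, a policy $\pi_t\in\Pi$ is
chosen. A context $x_t$ is then drawn independently from a fixed distribution,
and a reward $r_t\in[0,1]$ is observed. Given the past and the choice of
$\pi_t$, the reward has mean $v^{\pi_t}$, the \emph{value} of $\pi_t$. With
$v^\star=\max_{\pi\in\Pi}v^\pi$, the regret is
$\Reg(T)=\sum_{t\le T}(v^\star-v^{\pi_t})$.

\paragraph{Base learners.}
The policy $\pi_t$ is the one recommended by a base learner $i_t\in[M]$ that
the meta-learner selects. Only that learner receives $(x_t,r_t)$. Let $n^i_t$
be the number of plays of learner $i$ in rounds $1,\dots,t$. Let
$\widehat u^i_t$ and $u^i_t$ be the sums of the rewards and of the values over
those plays, and put
\[
 R^i_t=n^i_tv^\star-u^i_t,\qquad s^i_t=\sqrt{n^i_t\vee1},
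\]
where $\vee$ denotes the maximum. Thus $\Reg(T)=\sum_iR^i_T$, and each play of
$i$ increases its regret $R^i$ by an amount in $[0,1]$. The guarantees are
stated in terms of the following random quantities.

\begin{definition}[regret coefficients, \citealp{source}]
Fix $\dm\ge1$. For $t\ge0$, the regret coefficient of learner $i$ and its
monotonic version are
\[
 d^i_t=\max\{\dm,\;R^i_t/s^i_t\},\qquad
 \bar d^i_t=\max_{0\le\ell\le t}d^i_\ell .
\]
\end{definition}

\section{DATA-DRIVEN REGRET BALANCING}

Algorithm~\ref{alg} shows the two meta-learners of \citet{source}, with their
formulas rescaled to total rather than average rewards. The confidence width is
\[
 w(n)=c\sqrt{\ln\frac{M\ln(n\vee3)}{\delta}},
\]
where $\delta\in(0,1)$ and $c$ is a sufficiently large universal constant; any
$c\ge6$ will do. The quantity $b_t$ is a lower confidence bound on $v^\star$,
and $g_t$ is the resulting lower confidence bound on the regret of the learner
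just played.\footnote{The original formulas need two conventions at small
counts. First, we write $\ln(n\vee3)$ for $\ln n$ so that the width is always
defined. Outside Lemma~\ref{lem:event}, we use only that $w$ is nonnegative and
nondecreasing. Second, an unplayed learner contributes $0$ to the maximum
defining $b_t$. Omitting such learners gives the same algorithms, because
$b_t\le0$ implies $g_t\le0$, and then neither update depends on the value of
$g_t$.}

\begin{algorithm}[t]
\DontPrintSemicolon
Set $\phi^i_1=\widehat d^i_0=\dm$ for all $i\in[M]$\;
\For{$t=1,2,\dots$}{
 Play a learner $i=i_t\in\argmin_j\phi^j_t$, observe $r_t$, and write
 $n=n^i_t$\;
 $\displaystyle b_t=\max_{j\in[M]}
   \frac{\widehat u^j_t-w(n^j_t)\sqrt{n^j_t}}{n^j_t\vee1}$\;
 $g_t=nb_t-\widehat u^i_t-w(n)\sqrt n$ \ and \
 $e_t=\max\{\dm\sqrt n,\;g_t\}$\;
 \textbf{D$^3$RB:} set $\widehat d^i_t=2\widehat d^i_{t-1}$ if
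 $g_t>\widehat d^i_{t-1}\sqrt n$, and $\widehat d^i_t=\widehat d^i_{t-1}$
 otherwise; set $\phi^i_{t+1}=\widehat d^i_t\sqrt n$\;
 \textbf{ED$^2$RB:} set $\phi^i_{t+1}$ to the point of
 $[\phi^i_t,2\phi^i_t]$ nearest to $e_t$\;
 Leave $\phi^j$ and $\widehat d^j$ unchanged for $j\ne i$\;
}
\caption{D$^3$RB and ED$^2$RB \citep{source}}
\label{alg}
\end{algorithm}

For a horizon $T$, let $T_i$ be the last round $t\le T$ with $i_t=i$ and
$\phi^i_{t+1}<2\phi^i_t$, and let $T_i=0$ if there is none. Both of our bounds
have the form
\[
 F_T(D)=2DM\sqrt T+\frac{2D\,(D+3w(T))}{\dm}\sqrt{MT}+M\log_2(4T).
\]
Below, $\tilde O$ hides logarithmic factors in $T$, $M$ and $1/\delta$.

\subsection{The Guarantee for Doubling}

D$^3$RB doubles its guess $\widehat d^i$ whenever the data refute it. The guess
never decreases, so the benchmark is the monotonic coefficient.

\begin{theorem}[\citealp{source}, Theorem 3.1]\label{thm:double}
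Let $\dm\ge1$ and $\bar d^\star_T=\min_j\bar d^j_T$. With probability at least
$1-\delta$, D$^3$RB satisfies, simultaneously for all $T\ge1$,
\[
 \Reg(T)\le F_T(2\bar d^\star_T)
 =\tilde O\bigl(\bar d^\star_TM\sqrt T+(\bar d^\star_T)^2\sqrt{MT}\bigr).
\]
\end{theorem}

\subsection{The Guarantee for Estimation}

ED$^2$RB moves the potential toward the estimate $e_t$. Its benchmark involves
the coefficients only at the rounds $T_1,\dots,T_M$.

\begin{theorem}[\citealp{source}, Theorem 3.2]\label{thm:estimate}
Let $\dm\ge1$ and $d^\star_T=\min_j\max_id^j_{T_i}$. With probability at least
$1-\delta$, ED$^2$RB satisfies, simultaneously for all $T\ge1$,
\[
 \Reg(T)\le F_T(d^\star_T)
 =\tilde O\bigl(d^\star_TM\sqrt T+(d^\star_T)^2\sqrt{MT}\bigr).
\]
\end{theorem}

The complete proofs are in Appendices~\ref{app:common}--\ref{app:estimate}.

\subsection{Discussion, Comparison to Earlier Proofs}

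The algorithms and both theorems are due to \citet{source}, whose lemmas we
number as in the arXiv version. We keep several of their ideas: the
concentration event, the split at the last play that does not double, the upper
bounds on potentials in terms of realized regret, and the final summation.
Controlling ratios of play counts through potentials goes back to
\citet{pacchiano2020}. Applying the selection rule directly at one play of each
learner is how \citet{abbasi2020} analyze their algorithm. That algorithm is
given a valid regret bound for the best learner, and so has an upper confidence
bound on $v^\star$. Here $b_t$ is only a lower confidence bound, and the
selection rule must control its error as well.

The savings over the original proof are of two kinds. First, the balancing
lemma and its two applications (Lemmas B.3, C.2 and D.4) disappear, together
with the bounds on potential growth that they require. Second, the original
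passes between empirical and true regret in four separate calculations: twice
to rule out overestimation (Lemmas C.1 and D.1), and twice to bound a learner's
regret (Lemmas C.3 and D.5). We read both directions off the
identity~\eqref{eq:identity}, which does not involve the update rule. The only
lower bound we need on either update is the inequality~\eqref{P1}, so the rest
of the argument is also carried out just once.

We know of no other proof of these theorems in full generality.
\citet{zhang2025} sharpen the analysis of D$^3$RB under the added assumption
that one learner dominates the others and has increasing average value.
\citet{afshar2025} quote Theorem~\ref{thm:double} and apply it to reinforcement
learning.

\paragraph{Clipping and balance are both dispensable.}
Our proof of Theorem~\ref{thm:estimate} applies word for word to the unclipped
update $\phi^{i_t}_{t+1}=e_t$. The following example, which the proofs do not
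use, shows that no balancing lemma holds for this update.

Take $M=2$, $\dm=1$ and deterministic rewards. Learner 1 always earns $1/2$.
Learner 2 earns $0$ on its first $m$ plays and $1$ afterwards, and we let
$m\to\infty$. Both are played infinitely often, since $e_t\ge\sqrt n$. Let $t$
be the first play of learner 1 after the $2m$-th play of learner 2, and let
$N=n^1_{t-1}$. A learner with the larger empirical mean has $g\le0$, so its
potential is set to the square root of its count. This applies to learner 1
before round $t$, and to learner 2 from its $2m$-th play on. At the $m$-th play
of learner 2, the selection rule shows that learner 1 has at least $m-1$ plays.
Hence $b=1/2-o(1)$, and the potential of learner 2 rises above $m/3$. Its next
play therefore forces $N\ge m^2/9$. The selection rule now gives
$n^2_t\in\{N,N+1\}$, so $b_t=1-o(1)$. After round $t$, the two potentials are
$(1/2-o(1))N$ and at most $\sqrt{N+1}$, and their ratio tends to infinity.

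\section{CONCLUSIONS}

The guarantees of D$^3$RB and ED$^2$RB follow from two properties of their
potentials. A potential either reaches the current regret estimate or doubles,
and it stays below a bound determined by the learner's realized regret. It need
not be monotone, grow slowly, or stay close to the other potentials. A new
update rule can be analyzed by checking the same two properties.

\appendix

\section{ANALYSIS SHARED BY THE TWO ALGORITHMS}\label{app:common}

\begin{definition}
Let $\Ecal$ be the event that
$|\widehat u^i_t-u^i_t|\le w(n^i_t)\sqrt{n^i_t}$ for all $i\in[M]$ and all $t$.
\end{definition}

The first lemma is the standard peeling bound
\citep[see, e.g.,][]{howard2021}, proved here for completeness. Everything
after it is deterministic.

\begin{lemma}\label{lem:event}
If $c\ge6$, then $\Pr(\Ecal)\ge1-\delta$.
\end{lemma}
\begin{proof}
A random variable $X\in[0,1]$ satisfies
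$\mathbb E\exp(\lambda(X-\mathbb EX))\le\exp(\lambda^2/8)$ for all real
$\lambda$ \citep{hoeffding1963}. Hence
$\exp(\lambda(\widehat u^i_t-u^i_t)-\lambda^2n^i_t/8)$ is a nonnegative
supermartingale starting at $1$. Such a process ever reaches $\exp(a)$ with
probability at most $\exp(-a)$ \citep{ville1939}. Apply this for every $i$ and
every $k\ge1$, with $a_k=\ln(2Mk(k+1)/\delta)$ and
$\lambda=\pm\sqrt{8a_k/2^k}$. The failure probabilities sum to $\delta$. If no
failure occurs and $2^{k-1}\le n=n^i_t<2^k$, then
\[
 |\widehat u^i_t-u^i_t|\le\frac{a_k}{|\lambda|}+\frac{|\lambda|2^k}{8}
 =\sqrt{2^{k-1}a_k}\le\sqrt{na_k}.
\]
With $L=\ln(n\vee3)$ we have $k\le3L$, so $2k(k+1)\le24L^2\le L^{36}$ because
$(\ln3)^{34}>24$. Thus $a_k\le w(n)^2$. The case $n=0$ is trivial.
\end{proof}

\begin{lemma}[error of the estimate]\label{lem:error}
In event $\Ecal$, let $1\le t\le T$, $i=i_t$, $n=n^i_t$ and $W=w(T)$. Then, for
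every $j\in[M]$,
\[
 0\;\le\;R^i_t-g_t\;\le\;n\,\frac{d^j_t+2W}{s^j_t}+2W\sqrt n .
\]
\end{lemma}
\begin{proof}
By the definitions of $R^i_t$ and $g_t$,
\begin{equation}\label{eq:identity}
 R^i_t-g_t=n\,(v^\star-b_t)+\bigl(\widehat u^i_t-u^i_t+w(n)\sqrt n\bigr).
\end{equation}
The second summand lies in $[0,2W\sqrt n]$. It therefore suffices to show that,
for every $j$, the $j$-th term in the maximum defining $b_t$ lies between
$v^\star-(d^j_t+2W)/s^j_t$ and $v^\star$. If $n^j_t\ge1$, that term falls short
of $u^j_t/n^j_t$ by an amount in $[0,2W/s^j_t]$, and $u^j_t/n^j_t$ falls short
of $v^\star$ by $R^j_t/n^j_t\in[0,d^j_t/s^j_t]$. If $n^j_t=0$, the term is $0$,
and $0\le v^\star\le1\le d^j_t/s^j_t$.
\end{proof}

\begin{lemma}[regret bound]\label{lem:main}
Suppose that $\Ecal$ holds and that, for some numbers
$D^j_t\in[d^j_t,2\bar d^j_t]$, every round $t\ge1$ satisfies
\begin{align}
 \phi^{i_t}_{t+1}&\ge\min\{e_t,\;2\phi^{i_t}_t\},\tag{P1}\label{P1}\\
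 \phi^j_t&\le D^j_t\,s^j_t\quad\text{for all }j\in[M].\tag{P2}\label{P2}
\end{align}
Then $\Reg(T)\le F_T(\max_iD^j_{T_i})$ for every $T\ge1$ and $j\in[M]$.
\end{lemma}
\begin{proof}
Fix $T$ and $j$, and write $D=\max_iD^j_{T_i}$ and $W=w(T)$. Consider a learner
$i$, and let $\tau=T_i$ and $n=n^i_\tau$.

\emph{Plays up to $\tau$.} Suppose $\tau\ge1$. Since
$\phi^i_{\tau+1}<2\phi^i_\tau$, we may apply \eqref{P1}, the selection rule and
\eqref{P2}, in this order, to get
\begin{equation}\label{eq:chain}
 \max\{\dm\sqrt n,\;g_\tau\}=e_\tau<2\phi^i_\tau\le2\phi^j_\tau
 \le2Ds^j_\tau .
\end{equation}
Thus $g_\tau\le2D\sqrt T$ and $\sqrt n/s^j_\tau\le2D/\dm$, and so
\begin{align*}
 R^i_\tau
 &\le g_\tau+\sqrt n\,\Bigl(\frac{\sqrt n}{s^j_\tau}(D+2W)+2W\Bigr)
   \tag{Lemma~\ref{lem:error}, $d^j_\tau\le D$}\\
 &\le2D\sqrt T+\frac{2D(D+3W)}{\dm}\sqrt{n^i_T}.
   \tag{by \eqref{eq:chain} and $D\ge\dm$}
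\end{align*}
The last bound also holds if $\tau=0$, since $R^i_0=0$.

\emph{Plays after $\tau$.} Suppose that $i$ is played $m\ge1$ times in
$(\tau,T]$, the last time in round $t$. Each of these plays at least doubles
its potential, and by \eqref{P1} no potential falls below $\dm$. Moreover,
$\bar d^i_t\le\dm\sqrt T$, because $R^i_\ell\le n^i_\ell$ for all $\ell$ and
$\dm\ge1$. Hence \eqref{P2} gives $2^{m-1}\dm\le\phi^i_t\le2\dm T$, and so
$R^i_T-R^i_\tau\le m\le\log_2(4T)$.

Add the two bounds and sum over $i$, using $\sum_i\sqrt{n^i_T}\le\sqrt{MT}$.
\end{proof}

\section{PROOF FOR THE DOUBLING ALGORITHM}\label{app:double}

\begin{proof}[Proof of Theorem~\ref{thm:double}]
By Lemma~\ref{lem:event}, we may assume $\Ecal$. We always have
$\phi^j_t=\widehat d^j_{t-1}s^j_{t-1}$ and $\widehat d^j_t\ge\dm$. Let $i=i_t$
and $n=n^i_t$. If $\widehat d^i$ is doubled in round $t$, then
$\phi^i_{t+1}\ge2\phi^i_t$. Otherwise,
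$\phi^i_{t+1}=\widehat d^i_{t-1}\sqrt n\ge e_t$. This is \eqref{P1}.

Since $g_t\le R^i_t$ by Lemma~\ref{lem:error}, a doubling requires
$\widehat d^i_{t-1}<g_t/\sqrt n\le d^i_t$. Hence
$\widehat d^j_t\le2\bar d^j_t$ for all $j$ and $t$, which gives \eqref{P2} with
$D^j_t=2\bar d^j_t$. Apply Lemma~\ref{lem:main} with a learner $j$ that
minimizes $\bar d^j_T$.
\end{proof}

\section{PROOF FOR THE ESTIMATING ALGORITHM}\label{app:estimate}

\begin{proof}[Proof of Theorem~\ref{thm:estimate}]
Again assume $\Ecal$. With or without clipping, the update for $i=i_t$
satisfies
\[
 \min\{e_t,2\phi^i_t\}\le\phi^i_{t+1}\le\max\{e_t,\phi^i_t\}.
\]
The left inequality is \eqref{P1}. The quantity
$d^j_ts^j_t=\max\{\dm s^j_t,R^j_t\}$ starts at $\dm$ and is nondecreasing in
$t$. By Lemma~\ref{lem:error}, it is at least $e_t$ whenever $j=i_t$. The right
inequality therefore keeps $\phi^j_t\le d^j_ts^j_t$ in all rounds, which is
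\eqref{P2} with $D^j_t=d^j_t$. Apply Lemma~\ref{lem:main} with a learner $j$
that minimizes $\max_id^j_{T_i}$.
\end{proof}

\end{document}
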